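\documentclass[english]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{lmodern,fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\algnewcommand{\Parameters}[1]{\item[\textbf{Parameters:}]{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Minimax Individual Regret in Cooperative Bandits\\
with Switching Costs and Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
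We consider agents that play a common nonstochastic $K$-armed bandit for $T$
steps, pay $\lambda\ge1$ for every change of action, and communicate over a
network with arbitrary edge delays. We determine the minimax individual regret,
up to logarithmic factors, for every network and all $K$, $T$ and $\lambda$. Let
$d$ be the largest delay from an agent to its nearest neighbor. If
$d\le\sqrt{\lambda KT}$, all agents $v$ can simultaneously have regret
$\widetilde O\big(\min_{r}\{r+\sqrt{\lambda(1+K/|\cN_r(v)|)T}\}\big)$, switching
costs included, where $\cN_r(v)$ is the set of agents within delay $r$ of $v$.
A matching lower bound holds around every agent. If $\sqrt{\lambda KT}<d\le T$,
the minimax regret is $\widetilde\Theta\big((\lambda KdT)^{1/3}\big)$. Thus the
speed of the network sets the exponent of $T$, which ranges from the
full-information value $1/2$ to the single-agent value $2/3$.
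\end{abstract}

\section{Introduction}

In the nonstochastic multi-armed bandit (MAB) problem, an agent repeatedly picks
one of $K$ actions and sees only the loss of that action. Its regret after $T$
steps is its total loss minus that of the best fixed action, and the optimal
regret is $\widetilde\Theta(\sqrt{KT})$ \citep{auer}. Algorithms with this
guarantee may change their action at almost every step. When a change means
rerouting traffic or reconfiguring a machine, it has a price. A unit price does
not affect the $\sqrt T$ rate under full information \citep{kalai}, but under
bandit feedback it raises the optimal regret to
$\widetilde\Theta(K^{1/3}T^{2/3})$ \citep{arora,dekel}.

Our subject is a network of agents that face the same losses and exchange
messages. \citet{cgm} bounded the regret averaged over the agents.
\citet{baron} proved that each agent $v$ can have an individual regret of
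$\widetilde O\big(\sqrt{(1+K/|\cN(v)|)T}\big)$, where $\cN(v)$ is its
neighborhood. \citet{yi} allowed a common delay on the edges, and asked about
the effect of unequal delays. Switching is free in these works, so cooperation
can only improve the factor in front of $\sqrt T$.

With switching costs the exponent itself is in question. A single agent can
compare two actions only by moving between them, whereas two agents can compare
them without moving. However, the comparison becomes available only after a
message has crossed the network. We ask how the best possible regret depends on
the position of an agent and on the speed of the links, when every agent pays
for its own losses and switches.

We answer this up to logarithmic factors. Let $\lambda\ge1$ be the price of a
switch, let $\cN_r(v)$ be the set of agents within delay $r$ of $v$, and let
$d\le T$ be the largest delay from an agent to its nearest neighbor. There are
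two regimes. With \textbf{short delays}, $d\le\sqrt{\lambda KT}$, all agents $v$
simultaneously obtain a regret of
\begin{equation}\label{eq:short}
\widetilde O\left(\min_{r\ge0}\left\{r+\sqrt{\lambda\left(1+\frac{K}{|\cN_r(v)|}\right)T}\right\}\right).
\end{equation}
This is optimal in every part of the network. For any algorithm and any $v$,
some agent near $v$, for which \eqref{eq:short} has the same order, suffers a
regret of that order (or of order $T$, if this is smaller). With \textbf{long
delays}, $d>\sqrt{\lambda KT}$, all agents obtain a regret of
\begin{equation}\label{eq:long}
\widetilde O\left((\lambda KdT)^{1/3}\right).
\end{equation}
An agent at delay $d$ from its nearest neighbor cannot do better, whatever the
others do for it. Both upper bounds hide only a factor of $\ln K$.

For example, on a clique of $N\ge2$ agents with edge delay $d$, and with
$T\ge\lambda K$, the minimax regret is
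\[
\widetilde\Theta\left(\sqrt{\lambda\left(1+\frac KN\right)T}+\min\left\{d,(\lambda KdT)^{1/3}\right\}\right).
\]
As $d$ grows, the delay is first free, then costs linearly, and then follows a
cube root that reaches the single-agent rate at $d=T$. For fixed $K$ and
$\lambda$, a delay of $T^{a}$ gives the exponent $\max\{1/2,(1+a)/3\}$. As another
example, take unit delays, $\lambda=1$, and $T\ge K^2\ln K$ as in \citep{baron}.
Then \eqref{eq:short} replaces $|\cN(v)|$ in their bound by $N$ on every connected
graph, although the agents now pay for switching.

Our algorithm divides the agents into teams, and each team runs exponential
weights in long epochs. Two teammates compare an action with a sampled baseline
during a short random window, whose length is proportional to the weight of the
action. The resulting estimates are bounded, and their variance is large only
when loss differences persist through a window. An agent can profit from such
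persistence on its own with one switch, and we arrange that this profit covers
the variance. Thus no message is needed while an epoch is being played.

The main difficulty arises with long delays, where the regret we aim for is
smaller than the duration of one epoch. Each agent must then learn by itself
inside the epoch from a few probes, and the usual analysis charges it the entire
regret budget in every epoch for the noise of these probes. We give a
single-agent procedure for which this noise only changes the effective learning
rate by a constant factor (Lemma~\ref{lem:solo}). We also show that a small part
of each epoch can be spent on outdated weights at no cost
(Lemma~\ref{lem:stale}), and this part is just enough for the comparisons.
Finally, to serve all agents at once, a lottery assigns a few well-connected
agents to the slower teams that distant agents need.

We treat both a known graph (the informed setting) and an unknown graph (the
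uninformed setting), which costs another logarithmic factor.
Section~\ref{sec:prelim} gives the model. Section~\ref{sec:policy} describes the
policy of a team, and Section~\ref{sec:partition} forms the teams. The upper and
lower bounds are proved in Section~\ref{sec:analysis}, and
Section~\ref{sec:conclusions} concludes.

\subsection{Additional related works}

Cooperation in nonstochastic bandits goes back to \citet{awerbuch}. For
stochastic losses, \citet{barnea} obtain individual bounds that do not depend on
the diameter. \citet{qiu} study a different problem, in which the agents have
different losses. \citet{yi} state lower bounds of order $\sqrt{KT/|\cN(v)|}$ and
$\sqrt{dT\ln K}$ for a protocol with a fixed message format. Our upper bounds show
that these do not extend to the present model, where agents may relay arbitrary
messages and use their own losses at once. Our greedy choice of centers, and its
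distributed version, are modeled on \citep{baron}.

For one agent with switching costs, \citet{gan} recently determined the
logarithmic factor in the $T^{2/3}$ rate. Better rates are known when the learner
gets observations whose losses it does not pay, either from a second arm
\citep{shi} or from a budget of extra queries \citep{cheng}. \citet{graphs}
characterize the feedback graphs that allow $\sqrt T$ regret with switching costs.
The principle that loss saved inside a block can pay for the variance of the
block's estimate appears in their work. Our procedure Duel is a simple instance
of it, and is close to the loss-triggered detours of \citet{gan}. These works
have a single decision maker and no communication delays.

Our procedure Solo combines label-efficient sampling \citep{label}, a linear
form of the multiplicative update (see, e.g., \citealp{freeman}), and an
increasing learning rate, which \citet{corral} used to create negative regret
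terms. Interleaving two copies of a learner to absorb a delay is due to
\citet{weinberger}. Our lower bound for long delays uses the multi-scale random
walk of \citet{dekel}.

\section{Preliminaries}\label{sec:prelim}

The action set is $A=\{1,\dots,K\}$, with $K\ge2$. There are $N\ge2$ agents, the
vertices of a connected undirected graph $G=\langle V,E\rangle$. Each edge has a
delay in $\{1,\dots,T\}$. An oblivious adversary fixes losses
$\ell_1,\dots,\ell_T\in[0,1]^K$. At step $t$, agent $v$ plays an action $I_t(v)$,
observes $\ell_t(I_t(v))$, and then sends messages to its neighbors. A message
sent at step $t$ over an edge of delay $\delta$ is available from the start of
step $t+\delta$. In particular, a delay of $T$ amounts to no communication. The
content of messages is unrestricted, and the agents have only private
randomness. Given $\lambda\ge1$, the \emph{individual regret} of $v$ is
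\[
R_T(v)=\E\left[\sum_{t=1}^T\ell_t(I_t(v))+\lambda\sum_{t=2}^T\I\{I_t(v)\ne I_{t-1}(v)\}\right]-\min_{i\in A}\sum_{t=1}^T\ell_t(i).
\]
We write $\bar R_T(v)$ for its supremum over loss sequences. All agents know $K$,
$T$ and $\lambda$, and the constants in $O(\cdot)$ are absolute.

Let $\dist(u,v)$ be the smallest total delay of a path from $u$ to $v$, and put
\[
\cN_r(v)=\{u\in V\mid\dist(u,v)\le r\},\qquad
d(v)=\min_{u\ne v}\dist(u,v),\qquad d=\max_{v\in V}d(v).
\]

\begin{defn}\label{def:radius}
Let $M_r(v)=\min\{|\cN_r(v)|,K\}$. The \emph{radius} of agent $v$ is
\[
\rho(v)=\min\left\{r\ge0\mid r^2M_r(v)\ge\lambda KT\right\}.
\]
\end{defn}

Note that $\rho(u)\le\rho(v)+\dist(u,v)$. Also,
$\rho(v)\le\max\{r,\sqrt{\lambda KT/M_r(v)}\}$ for every $r$, with equality at
$r=\rho(v)$. Hence the minimum in \eqref{eq:short} lies between $\rho(v)$ and
$3\rho(v)$.

For a set of steps $W$, let $L_W=\sum_{t\in W}\ell_t$. The \emph{cost} of an agent
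on $W$ is its loss on $W$, plus $\lambda$ for each change of action between
successive steps of $W$. For a distribution $p$ on $A$ with full support, a vector
$L\in\mathbb R^K$ and $\theta>0$, the \emph{mix loss} is
\[
\Phi_\theta(p,L)=-\frac1\theta\ln\sum_{i\in A}p(i)e^{-\theta L(i)}.
\]
We use two known lemmas, whose proofs are recalled in the appendix. The first
collects standard properties of exponential weights.

\begin{lem}\label{lem:mix}
The mix loss has the following properties.
\begin{enumerate}
\item $\Phi_\theta(p,L)=\min_\pi\{\ip\pi L+\KL(\pi\|p)/\theta\}$, where $\pi$ ranges
over distributions, and the minimizer is $\pi(i)\propto p(i)e^{-\theta L(i)}$. In
particular, $\Phi_\theta(p,\cdot)$ is concave and nondecreasing.
\item $\Phi_\theta(p,L+L')\ge\Phi_{2\theta}(p,L)+\Phi_{2\theta}(p,L')$.
\item If $p_1$ is uniform and $p_{k+1}(i)\propto p_k(i)e^{-\theta L_k(i)}$, then
$\sum_k\Phi_\theta(p_k,L_k)\le\sum_kL_k(i)+(\ln K)/\theta$ for every $i\in A$.
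\end{enumerate}
\end{lem}

The second is from \citep{dekel}. It says that a single player may be able to
learn only by switching. Here $\clip$ is the projection onto $[0,1]$.

\begin{lem}\label{lem:walk}
Let $n\ge1$, $H=\lfloor\log_2n\rfloor+1$ and $\sigma,\epsilon>0$. There is a
centered Gaussian process $Z_1,\dots,Z_n$ with $\Var(Z_t)\le H\sigma^2$ and the
following property. Under $P_0$, let all actions have loss $\clip(\frac12+Z_t)$.
Under $P_i$, change the loss of action $i$ to $\clip(\frac12+Z_t-\epsilon)$. For a
deterministic bandit player, let $S$ be one plus its number of switches. Then the
total variation distances between the laws of its observations satisfy
\[
\frac1K\sum_{i\in A}\mathrm{TV}(P_0,P_i)\le\frac\epsilon\sigma\sqrt{\frac{H\,\E_{P_0}[S]}{2K}}.
\]
\end{lem}

\section{Team-based cooperative multi-armed bandits}\label{sec:policy}

The policy is built from two procedures that need no communication. Each runs on
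a set of steps $W$ that is known in advance and need not be an interval.

\emph{Duel} (Algorithm~\ref{alg:duel}) plays two given actions and switches at
most once. When one of them is better over $W$, it beats their average by an
amount that is quadratic in the difference.

\begin{algorithm}[ht]
\caption{Duel$(i,j,W)$}\label{alg:duel}
\begin{algorithmic}[1]
\State Let $(X,Y)$ be $(i,j)$ or $(j,i)$ with equal probability. Draw $\tau$ uniformly from $W$.
\State Play $X$ on the steps of $W$ up to and including $\tau$.
\State On the rest of $W$, play $Y$ with probability $\ell_\tau(X)$, and otherwise keep playing $X$.
\end{algorithmic}
\end{algorithm}

\emph{Solo} (Algorithm~\ref{alg:solo}) nearly attains the mix loss
$\Phi_\theta(p,L_W)$, as exponential weights would with full information. When
$W$ is short, one duel is enough. Otherwise the agent occasionally probes a
random action for a single step.

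\begin{algorithm}[ht]
\caption{Solo$(p,\theta,B,W)$}\label{alg:solo}
\begin{algorithmic}[1]
\Parameters{Distribution $p$; Rate $\theta$; A set $W$ of $n\le B$ steps, renumbered $1,\dots,n$.}
\State Set $\nu\gets8\theta^2B$.
\If{$\theta B\le1/2$}
\State Draw $i,j$ independently from $p$ and run Duel$(i,j,W)$.
\ElsIf{$K\nu>1$}
\State Play action $1$ throughout.
\Else
\State Set $q_1\gets p$ and draw $X$ from $q_1$.
\For{$1\le t\le n$}
\State With probability $K\nu$, \emph{probe}: play a uniform action $J$ and set $\hat\ell_t(i)\gets\ell_t(J)\I\{i=J\}/\nu$.
\State Otherwise, play $X$ and set $\hat\ell_t\gets0$.
\State With $\theta_t=\theta/(1-\frac t{2B})$, set
$q_{t+1}(i)\gets q_t(i)\big(1-\theta_t\hat\ell_t(i)+\theta_t\ip{q_t}{\hat\ell_t}\big)$ for all $i\in A$.
\State If this step was a probe, draw a new $X$ from $q_{t+1}$.
\EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

A \emph{team} consists of $g\le K$ disjoint \emph{pairs} of agents, each with a
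left and a right agent, and any number of \emph{followers}. A follower behaves
like the left agent of the first pair, but sends no reports. A \emph{center}
agent, which need not be a member, does the computations of the team. Time is
divided into \emph{epochs} of $B=mb$ steps, each made of $m$ \emph{blocks} of $b$
steps. With a learning rate $\eta$, we put
\[
s=\left\lceil\frac{2K}g\right\rceil\le\frac{3K}g,\qquad\gamma=\frac1{12(1+\eta B)},
\]
and we require
\begin{equation}\label{eq:conditions}
b\ge4s,\qquad192\,\eta b\,(1+\eta B)\le1,\qquad
\text{all members are within distance $B/2$ of the center.}
\end{equation}

In each epoch the whole team uses one distribution $p$, from which it derives a
schedule.

\begin{defn}\label{def:schedule}
Give each action $i$ exactly $\lceil Kp(i)\rceil$ \emph{tickets}, and divide $p(i)$
equally among them. A ticket $a$ thus has an action $i_a$ and a mass
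$\mu_a\le1/K$. Its \emph{length} is $w_a=\lceil\gamma gb\mu_a\rceil$. There are at
most $2K$ tickets, and a fixed rule splits them into $g$ groups of at most $s$.

The \emph{schedule} of a block is drawn as follows. View its $b$ steps as a cycle.
For every ticket $a$, place on the cycle two arcs $W_a,W'_a$ of $w_a$ steps, called
\emph{windows}, so that windows in the same group are disjoint. Rotate all windows
by one uniformly random shift. Then match the groups to the pairs uniformly at
random. Different blocks are scheduled independently.
\end{defn}

The windows of a group fit on the cycle, since their total length is at most
$2s(\gamma gb/K+1)\le6\gamma b+2s\le b$. The window $W_a$ is used to compare $i_a$
with an action drawn from $p$. The window $W'_a$ has the same distribution, and is
used to earn back the variance of this comparison.

Algorithms~\ref{alg:member} and~\ref{alg:center} give the team policy. The
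reports on epoch $k$ are used in epoch $k+2$. By \eqref{eq:conditions}, the epoch
between them leaves time for a round trip to the center.

\begin{algorithm}[ht]
\caption{Team policy -- a member in epoch $k$}\label{alg:member}
\begin{algorithmic}[1]
\Parameters{The distribution $p_k$ and the schedules of the $m$ blocks, received from the center.}
\For{each block, and each ticket $a$ in the group matched to the agent's pair}
\State On $W_a$, a left agent plays $i_a$, and a right agent plays one fresh draw from $p_k$.
\State On $W'_a$, run Duel$(i_a,j,W'_a)$, where $j$ is a fresh draw from $p_k$.
\EndFor
\State On the set $F$ of all other steps of the epoch, run Solo$(p_k,4\eta,B,F)$.
\State At the end of the epoch, report to the center the total loss suffered on each $W_a$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Team policy -- the center}\label{alg:center}
\begin{algorithmic}[1]
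\State Let $p_1,p_2$ be uniform, and send the schedules of epochs $1$ and $2$.
\For{each epoch $k$, when its reports arrive}
\State For each block and ticket $a$, let $D_a$ be the left agent's loss on $W_a$ minus the right agent's.
\State For each $i\in A$, with $a$ the first ticket of $i$, set $\hat L_k(i)\gets\sum_{\text{blocks}}\frac b{w_a}D_a$.
\State Set $p_{k+2}(i)\propto p_k(i)\exp(-\eta\hat L_k(i))$, and send $p_{k+2}$ with fresh schedules to all members.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Partitioning the graph}\label{sec:partition}

A larger team needs fewer switches per member, while a team with distant members
needs longer epochs. An agent on a path attached to a large clique has to rely on
the clique, but should not slow down all of it. We therefore let each center run
several teams. A team that is twice as slow needs only a quarter of the pairs. If
its pairs are chosen by lottery, it adds little to the expected regret of any
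given agent.

Define
\[
(r_0,k_{\max})=\begin{cases}
\left(\max\left\{d,\sqrt{\lambda KT/\ln K}\right\},\ \lfloor\log_4K\rfloor\right)&\text{if }d\le\sqrt{\lambda KT}\text{ (short delays)},\\
(d,\ 0)&\text{otherwise (long delays)},
\end{cases}
\]
and let $r_k=2^{-k}r_0$ and $n_k=2(1+4+\dots+4^k)$. The \emph{level} $k(v)$ of agent
$v$ is the largest $k\le k_{\max}$ such that $|\cN_{r_k}(v)|\ge n_k$. It exists
because $r_0\ge d$ and $n_0=2$. Notice that $r_{k(v)}\ge1$. \emph{Compute-Teams} is
given in Algorithm~\ref{alg:teams}.

\begin{algorithm}[ht]
\caption{Compute-Teams}\label{alg:teams}
\begin{algorithmic}[1]
\For{$v\in V$, in order of nonincreasing level}
\State Make $v$ a center if there is no center yet within distance $2r_{k(v)}$ of $v$.
\EndFor
\For{each center $c$}
\State Choose a \emph{pool} of $n_{k(c)}$ agents in $\cN_{r_{k(c)}}(c)$, including $c$.
\State Split it uniformly at random into teams of levels $j=0,\dots,k(c)$, where level $j$ has $4^j$ pairs.
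\EndFor
\For{each agent $v$ that is in no pool}
\State Take a center $c$ that prevented $v$ from becoming a center. Add $v$ as a follower to its team of level $k(v)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The informed setting}
Every agent knows $G$ and its delays, and computes the centers and pools in
advance. Each center announces its lottery and the first schedules. A team of
level $j$ can therefore start after $O(r_j)$ steps.

\paragraph{The uninformed setting}
Every agent knows only its incident edges, the value $d$, and a bound
$\bar N\ge N$. The agents work in stages $k=k_{\max},\dots,0$, skipping those with
$r_k<1$. In stage $k$, by flooding for $O(r_k)$ steps, each agent learns whether
its level is $k$ and whether there is a center within distance $2r_k$. The agents
of level $k$ with no such center are the candidates, and two candidates are
adjacent if their distance is at most $2r_k$. The new centers are a maximal
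independent set of the candidates. This agrees with Compute-Teams when that set
is scanned first within its level. The new centers then announce their pools and
lotteries, and the teams of level $k$ start.

Luby's algorithm \citep{luby} finds a maximal independent set in
$O(\ln(\bar N/\delta))$ rounds with probability $1-\delta$, and here each round
takes $O(r_k)$ steps. We take $\delta=1/(2\lambda KT)$. There are at most $K$ stages
and the regret is always at most $2\lambda T$, so failures add at most $1$ to the
expected regret. Since the $r_k$ are geometric, a team of level $j$ starts after
$O(r_j\ln(\lambda K\bar NT))$ steps.

\section{Regret analysis}\label{sec:analysis}

\subsection{Analyzing Duel and Solo}

\begin{lem}\label{lem:duel}
The expected loss of Duel$(i,j,W)$ is at most
\[
\frac{L_W(i)+L_W(j)}2-\frac{(L_W(i)-L_W(j))^2}{4|W|}+\frac14.
\]
\end{lem}

\begin{proof}
Let $x_t=\ell_t(i)-\ell_t(j)$. Playing $X$ throughout has expected loss
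$(L_W(i)+L_W(j))/2$. Given $\tau$, the switch saves in expectation
$\ell_\tau(i)\sum_{t>\tau}x_t$ if $X=i$, and $-\ell_\tau(j)\sum_{t>\tau}x_t$ if
$X=j$, where all sums are over $W$. The expected saving is therefore
\[
\frac1{2|W|}\sum_{\tau<t}x_\tau x_t=\frac{\left(\sum_tx_t\right)^2-\sum_tx_t^2}{4|W|},
\]
and $\sum_tx_t^2\le|W|$.
\end{proof}

Let $\Gamma(x)=2$ for $x\le1/2$, and $\Gamma(x)=27Kx^2$ for $x>1/2$.

\begin{lem}\label{lem:solo}
The expected cost of Solo$(p,\theta,B,W)$ is at most
$\Phi_\theta(p,L_W)+\lambda\Gamma(\theta B)$.
\end{lem}

The standard analysis of label-efficient prediction would add a variance term of
order $\theta B/\nu$, which is of order $1/\theta$. We cannot pay this in every
epoch. The proof below uses the mix loss of the \emph{future} losses as a
potential. The variance term then becomes proportional to a relative entropy,
and the slow increase of $\theta_t$ cancels it.

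\begin{proof}
Write $L=L_W$, and assume $W$ is not empty. Suppose first that $\theta B\le1/2$,
and let $\Var_p(L)$ be the variance of $L(i)$ for $i\sim p$. By
Lemma~\ref{lem:duel}, the expected loss is at most
$\ip pL-\Var_p(L)/(2B)+1/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have
$\Phi_\theta(p,L)\ge\ip pL-\theta\Var_p(L)$. There is at most one switch, and the
claim follows. If $\theta B>1/2$ and $K\nu>1$, the cost is at most
$B\le\Gamma(\theta B)$, while $\Phi_\theta(p,L)\ge0$.

In the remaining case,
\begin{equation}\label{eq:step}
0\le\theta_t\hat\ell_t(i)\le\frac{\theta_t}\nu\le\frac1{4\theta B}\le\frac12,
\end{equation}
so every $q_t$ is a distribution with full support. With $\theta_0=\theta$, the
rates satisfy $\theta\le\theta_t\le2\theta$ and
\[
\frac1{\theta_{t-1}}-\frac1{\theta_t}=\frac1{2\theta B},\qquad
0\le\theta_t-\theta_{t-1}\le\frac{2\theta}B.
\]
Let $U_t=\ell_t+\dots+\ell_n$ and $\Psi_t=\Phi_{\theta_{t-1}}(q_t,U_t)$, so that
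$\Psi_1=\Phi_\theta(p,L)$ and $\Psi_{n+1}=0$. Fix $t$, let $\E_t$ be the expectation
given the steps before $t$, and define the distributions
\[
\pi(i)\propto q_t(i)e^{-\theta_{t-1}U_t(i)},\qquad
\pi'(i)\propto q_t(i)e^{-\theta_tU_{t+1}(i)}.
\]
The adversary is oblivious, so both are determined before step $t$. We have
$\pi'(i)\propto\pi(i)e^{y(i)}$, where
$y=\theta_{t-1}\ell_t-(\theta_t-\theta_{t-1})U_{t+1}$ and $\|y\|_\infty\le2\theta$.
By Pinsker's inequality,
\[
\|\pi'-\pi\|_1^2\le\KL(\pi'\|\pi)+\KL(\pi\|\pi')=\ip{\pi'-\pi}y,
\]
and thus $\|\pi'-\pi\|_1\le2\theta$.

The distribution $\pi$ is the minimizer for $\Psi_t$ in property 1 of
Lemma~\ref{lem:mix}. Using it as a candidate for $\Phi_{\theta_t}(q_t,U_{t+1})$
gives
\begin{equation}\label{eq:slack}
\Phi_{\theta_t}(q_t,U_{t+1})\le\Psi_t-\ip\pi{\ell_t}-\frac{\KL(\pi\|q_t)}{2\theta B}.
\end{equation}
Next, the update rule gives the identity
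\[
\Psi_{t+1}-\Phi_{\theta_t}(q_t,U_{t+1})=-\frac1{\theta_t}\ln\left(1-\theta_t\ip{\pi'-q_t}{\hat\ell_t}\right).
\]
By \eqref{eq:step} we may apply $-\ln(1-x)\le x+x^2$, which holds for $|x|\le1/2$.
Each action is probed with probability $\nu$, and at most one is probed. Hence,
\begin{equation}\label{eq:noise}
\E_t[\Psi_{t+1}]-\Phi_{\theta_t}(q_t,U_{t+1})\le\ip{\pi'-q_t}{\ell_t}+\frac{\|\pi'-q_t\|_2^2}{4\theta B}.
\end{equation}
The entries of $\pi'-q_t$ sum to zero, so
\[
\|\pi'-q_t\|_2^2\le\tfrac12\|\pi'-q_t\|_1^2\le\|\pi-q_t\|_1^2+\|\pi'-\pi\|_1^2
\le2\KL(\pi\|q_t)+2\|\pi'-\pi\|_1.
\]
When we add \eqref{eq:slack} and \eqref{eq:noise}, the relative entropies cancel.
As $2\theta B>1$, we obtain
\[
\E_t[\Psi_{t+1}]+\ip{q_t}{\ell_t}\le\Psi_t+\ip{\pi'-\pi}{\ell_t}+\|\pi'-\pi\|_1\le\Psi_t+3\theta.
\]
Summing over $t$ gives $\E\sum_t\ip{q_t}{\ell_t}\le\Phi_\theta(p,L)+3\theta B$.

The distribution $q_t$ changes only at probes. So, given the probes, the action
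$X$ held at step $t$ has law $q_t$. Each probe adds at most one unit of loss and
two switches, and the expected number of probes is at most
$K\nu B=8K(\theta B)^2$. Finally, $3\theta B\le3K(\theta B)^2$, and the total excess
is at most $27\lambda K(\theta B)^2$.
\end{proof}

\subsection{Individual regret of the team policy}

Inside its windows an agent follows the distribution $p$ fixed before the epoch,
which may by then be far from the best one. The next lemma shows that doubling
the rate on the other steps makes up for this.

\begin{lem}\label{lem:stale}
Let $L\in[0,B]^K$ and $0\le\delta\le1/(4+2\theta B)$. Then
\[
\delta\ip pL+\Phi_{2\theta}(p,(1-\delta)L)\le\Phi_\theta(p,L).
\]
\end{lem}

\begin{proof}
The minimizer for $\Phi_\theta(p,L)$ is $\pi(i)=p(i)e^{y_i}$, where
$y_i=\theta(\Phi_\theta(p,L)-L(i))\ge-\theta B$. Using it as a candidate for
$\Phi_{2\theta}$, the left-hand side is at most
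\[
\Phi_\theta(p,L)+\delta\ip{p-\pi}L-\frac{\KL(\pi\|p)}{2\theta}.
\]
So it suffices to show $\theta\ip{p-\pi}L\le(2+\theta B)\KL(\pi\|p)$. We have
\begin{align*}
\theta\ip{p-\pi}L&=\sum_ip(i)\,y_i(e^{y_i}-1)=\sum_ip(i)\,y_i^2\int_0^1e^{y_iz}\,dz,\\
\KL(\pi\|p)&=\sum_ip(i)\,(y_ie^{y_i}-e^{y_i}+1)=\sum_ip(i)\,y_i^2\int_0^1ze^{y_iz}\,dz.
\end{align*}
The ratio of the second integral to the first is at least $1/2$ if $y_i\ge0$. If
$y_i=-x<0$, it equals
\[
\frac1x-\frac1{e^x-1}\ge\frac1x-\frac1{x+x^2/2}=\frac1{2+x}\ge\frac1{2+\theta B}.\qedhere
\]
\end{proof}

Now fix an epoch and condition on its distribution $p$. Let $L$ be the total loss
vector of the epoch and $\hat L$ the center's estimate. Define
\[
\xi(i)=\hat L(i)-L(i)+\ip pL,\qquad
Q=\frac1g\sum_{\text{blocks}}\sum_a\frac{\E[D_a^2]}{w_a}.
\]
The next two lemmas show that the estimation error costs at most $Q/4$, and that
every member earns $Q/4$ from its duels.

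\begin{lem}\label{lem:estimate}
Under \eqref{eq:conditions}, $\E[\xi]=0$ and
$\E[\Phi_\eta(p,L+\xi)]\ge\Phi_{2\eta}(p,L)-Q/4$.
\end{lem}

\begin{proof}
We have $D_a=L_{W_a}(i_a)-L_{W_a}(j)$, where $j\sim p$ is independent of $W_a$.
Each step of the block lies in $W_a$ with probability $w_a/b$, so $\E[\xi]=0$.
Since $|bD_a/w_a|\le b$, the variable $\xi(i)$ is a sum of $m$ independent centered
terms, each bounded by $2b$ in absolute value. Its variance $\sigma_i^2$ is at
most $mb^2=bB$. By \eqref{eq:conditions}, $4\eta b\le1$ and $4\eta^2bB\le1$.
Therefore,
\[
\E\big[e^{-2\eta\xi(i)}\big]\le\exp(4\eta^2\sigma_i^2)\le1+8\eta^2\sigma_i^2,
\]
and Jensen's inequality gives
$\E[\Phi_{2\eta}(p,\xi)]\ge-4\eta\sum_ip(i)\sigma_i^2$.

In a given block, $\E[D_a^2]$ and $w_a$ are the same for all tickets of one
action. Using $w_a\ge\gamma gb\mu_a$, we get
\[
\sum_ip(i)\sigma_i^2\le\sum_{\text{blocks}}\sum_a\mu_a\frac{b^2}{w_a^2}\E[D_a^2]\le\frac b\gamma Q.
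\]
By \eqref{eq:conditions}, $4\eta b/\gamma\le1/4$. Property 2 of
Lemma~\ref{lem:mix} completes the proof.
\end{proof}

\begin{lem}\label{lem:epoch}
Under \eqref{eq:conditions}, the expected cost of any member in the epoch,
including a possible switch at its first step, is at most
\[
\Phi_{2\eta}(p,L)-Q/4+\lambda\big(\Gamma(4\eta B)+10ms\big).
\]
\end{lem}

\begin{proof}
In each block the member receives a given ticket with probability $1/g$,
independently of the rotation. If $L'$ is the loss vector of the block, then
\[
\frac1g\sum_a\frac{w_a}bL'(i_a)\le\sum_a\left(\gamma\mu_a+\frac1{gb}\right)L'(i_a)\le\gamma\ip p{L'}+s.
\]
The same bound holds with $\ip p{L'}$ in place of $L'(i_a)$. So the member's
expected loss on the windows $W_a$ of the epoch is at most $\gamma\ip pL+ms$. The
window $W'_a$ has the same law as $W_a$. By Lemma~\ref{lem:duel}, the expected
loss on the windows $W'_a$ is thus at most $\gamma\ip pL+ms-Q/4+ms/4$.

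Each step lies in one of the member's windows with probability
$\sum_a2w_a/(gb)\ge2\gamma$, so $\E[L_F]\le(1-2\gamma)L$ in every coordinate. We
apply Lemma~\ref{lem:solo} given $F$, and then use concavity and monotonicity.
The expected cost on $F$ is at most
\[
\E[\Phi_{4\eta}(p,L_F)]+\lambda\Gamma(4\eta B)\le\Phi_{4\eta}(p,(1-2\gamma)L)+\lambda\Gamma(4\eta B).
\]

It remains to count the other switches. In one block the member's windows form at
most $2s+1$ intervals, each with two ends, and each duel has at most one switch.
This gives at most $5s+2\le7s$ switches per block, and one more at the start of
the epoch. Since $\lambda\ge1$ and $s\ge2$, the total is at most
\[
2\gamma\ip pL+\Phi_{4\eta}(p,(1-2\gamma)L)-Q/4+\lambda\big(\Gamma(4\eta B)+10ms\big).
\]
Now apply Lemma~\ref{lem:stale} with $\theta=2\eta$ and $\delta=2\gamma$.
\end{proof}

\begin{thm}\label{thm:team}
Suppose a team satisfies \eqref{eq:conditions}. From the step at which it starts
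until step $T$, the expected cost of each member exceeds the loss of any fixed
action by at most
\[
\frac{2\ln K}\eta+\lambda\left\lceil\frac TB\right\rceil\big(\Gamma(4\eta B)+10ms\big).
\]
\end{thm}

\begin{proof}
Complete the last epoch with zero losses. By Lemmas~\ref{lem:estimate}
and~\ref{lem:epoch}, the expected cost in epoch $k$ is at most
$\E[\Phi_\eta(p_k,L_k+\xi_k)]+\lambda(\Gamma(4\eta B)+10ms)$. The vectors $\hat L_k$
and $L_k+\xi_k$ differ by a constant, so they produce the same update. Applying
property 3 of Lemma~\ref{lem:mix} to the odd and the even epochs separately, we
get for every $i\in A$:
\[
\sum_k\Phi_\eta(p_k,L_k+\xi_k)\le\sum_k\big(L_k(i)+\xi_k(i)\big)+\frac{2\ln K}\eta.
\]
Taking expectations and using $\E[\xi_k]=0$ proves the theorem.
\end{proof}

\subsection{Analyzing Compute-Teams}

\begin{lem}\label{lem:teams}
Compute-Teams puts each agent in exactly one team. Moreover:
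\begin{enumerate}
\item All members of a team of level $j$ are within distance $2r_j$ of its center.
\item Every agent $v$ in the pool of a center $c$ has $k(v)\le k(c)$.
\item If $j(v)$ is the level of the team of $v$, then $\E[r_{j(v)}]\le2r_{k(v)}$.
\item With short delays, $r_{k(v)}\le\max\{2r,\,4r_0/\sqrt{M_r(v)}\}$ for every $r\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
If a center $c'$ was chosen before a center $c$, then
$\dist(c,c')>2r_{k(c)}\ge r_{k(c)}+r_{k(c')}$. Hence the pools are disjoint. A
center that prevented $v$ from becoming a center has level at least $k(v)$, so it
has a team of level $k(v)$.
\begin{enumerate}
\item Pool members are within distance $r_{k(c)}\le r_j$ of the center $c$, and
followers are within $2r_j$.
\item Suppose $k(v)>k(c)$, so that $v$ was scanned before $c$. Right after that
scan, some center was within distance $2r_{k(v)}\le r_{k(c)}$ of $v$, and hence
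within $2r_{k(c)}$ of $c$. Then $c$ could not have become a center.
\item For a follower, $j(v)=k(v)$. For a member of the pool of $c$, with $k=k(c)$,
property 2 gives
\[
\E[r_{j(v)}]=\sum_{j=0}^k\frac{2\cdot4^j}{n_k}r_j\le\sum_{j=0}^k4^{j-k}2^{k-j}r_k\le2r_k\le2r_{k(v)}.
\]
\item Let $k=k(v)$ and suppose $r_k>2r$, so that
$\cN_r(v)\subseteq\cN_{r_{k+1}}(v)$. By the maximality of $k$, either $K<4^{k+1}$ or
$|\cN_r(v)|<n_{k+1}<16\cdot4^k$. In both cases $2^{-k}<4/\sqrt{M_r(v)}$.\qedhere
\end{enumerate}
\end{proof}

Property 2 also shows that in the uninformed setting, an agent whose team has
started is never put in a pool at a later stage.

\subsection{Individual regret with short and long delays}

\begin{thm}\label{thm:short}
Let $d\le\sqrt{\lambda KT}$. In the informed setting, Compute-Teams and the team
policy guarantee, simultaneously for all $v\in V$ and $r\ge0$,
\[
R_T(v)=O\left(\left(r+\frac{r_0}{\sqrt{M_r(v)}}\right)\ln K\right).
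\]
In particular, $R_T(v)=O(\rho(v)\ln K)$.
\end{thm}

\begin{proof}
Agents play action $1$ until their team starts. Condition on the teams, and
consider one of level $j$, so that $g=4^j$. We claim that its members have regret
$O(r_j\ln K)$. If $r_j\ln K\ge T$, we let them play action $1$ to the end, and the
claim is trivial. Otherwise, the definition of $r_0$ gives
\begin{equation}\label{eq:rj}
r_j^2\ge\frac{\lambda KT}{g\ln K},
\end{equation}
and with $T/\ln K>r_j$ this implies $r_j>K/g\ge1$. Choose
\[
m=1,\qquad b=B=\lceil12r_j\rceil,\qquad\eta=\frac1{200B}.
\]
Then \eqref{eq:conditions} holds, $\Gamma(4\eta B)=2$, and
$\lceil T/B\rceil=O(T/r_j)$. Waiting for the team to start costs $O(r_j)$. By
Theorem~\ref{thm:team} and \eqref{eq:rj}, the regret is
\[
O\left(r_j\ln K+\frac{\lambda KT}{gr_j}\right)=O(r_j\ln K).
\]
Properties 3 and 4 of Lemma~\ref{lem:teams} now give the first bound. For the
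second, take $r=\rho(v)$ and use $r_0=O(\sqrt{\lambda KT})$.
\end{proof}

With unit delays, $r_0=\sqrt{\lambda KT/\ln K}$ and $M_K(v)=\min\{N,K\}$. Taking
$r=K$, we obtain the improvement of \citep{baron} mentioned in the introduction.

\begin{cor}\label{cor:unit}
Let all delays be $1$ and let $T\ge K^2\ln K$. In the informed setting, on every
connected graph, all agents $v$ can simultaneously have
\[
R_T(v)=O\left(\sqrt{\lambda(\ln K)\left(1+\frac KN\right)T}\right).
\]
\end{cor}

\begin{thm}\label{thm:long}
Let $d>\sqrt{\lambda KT}$. In the informed setting, Compute-Teams and the team
policy guarantee, simultaneously for all $v\in V$,
\[
R_T(v)=O\left((\lambda KdT)^{1/3}\ln K\right).
\]
\end{thm}

\begin{proof}
Let $\Lambda=(\lambda KdT)^{1/3}$. Then $\Lambda\le d\le T$, and so
$\Lambda^2/d=\lambda KT/\Lambda\ge K$. Every team has $g=1$ and $s=2K$, and its
members are within distance $2d$ of its center. Choose
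\[
b=\left\lceil\frac{8\Lambda^2}d\right\rceil,\qquad
m=\left\lceil\frac{4d}b\right\rceil,\qquad\eta=\frac1{2000\Lambda}.
\]
Then $4s\le b\le9\Lambda^2/d$ and $4d\le B\le13d$. Also,
\[
192\,\eta b(1+\eta B)\le192\cdot\frac{9\Lambda}{2000d}\cdot\frac d\Lambda\left(1+\frac{13}{2000}\right)<1,
\]
so \eqref{eq:conditions} holds. Both $\Gamma(4\eta B)$ and $ms=2KB/b$ are
$O(Kd^2/\Lambda^2)$. The bound of Theorem~\ref{thm:team} is therefore
\[
O\left(\Lambda\ln K+\lambda\cdot\frac Td\cdot\frac{Kd^2}{\Lambda^2}\right)=O(\Lambda\ln K).
\]

Before its team starts, an agent runs Solo with the uniform distribution and
$\theta=1/\Lambda$ on successive stretches of $d$ steps. By
Lemma~\ref{lem:solo}, its regret on one stretch is at most
$\Lambda\ln K+\lambda(1+27Kd^2/\Lambda^2)$. This is $O(\Lambda\ln K)$, because
$\lambda Kd^2/\Lambda^2=\Lambda d/T\le\Lambda$. There are $O(1)$ such stretches.
\end{proof}

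In the uninformed setting only the waiting times change, apart from the failure
event accounted for in Section~\ref{sec:partition}. The same proofs give:

\begin{cor}\label{cor:uninformed}
In the uninformed setting, the bounds of Theorems~\ref{thm:short}
and~\ref{thm:long} hold with an additional factor of $O(\ln(\lambda K\bar NT))$.
\end{cor}

\subsection{Lower bounds}

The following bounds hold for every algorithm, even if the agents know the graph
and share randomness. We begin with a standard bound that holds under full
information.

\begin{lem}\label{lem:full}
Every agent has $\bar R_T(v)\ge\frac17\min\{T,\sqrt{\lambda T}\}$.
\end{lem}

\begin{proof}
Let $h=\min\{\lfloor\lambda\rfloor,T\}$. Take $n=\lfloor T/h\rfloor$ disjoint
intervals of $h$ steps, with zero losses elsewhere. Throughout each interval,
action $1$ has loss $\beta$ and all other actions have loss $1-\beta$, where
$\beta$ is a fresh random bit. The agent either keeps its first action in the
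interval, which is independent of $\beta$, or pays $\lambda\ge h$. So its expected
cost there is at least $h/2$. By H\"older's inequality, a sum of $n$ random signs
has expected absolute value at least $\sqrt{n/3}$. The expected regret is thus at
least $\frac h2\sqrt{n/3}\ge\sqrt{hT/24}$, and $h\ge\min\{\lambda/2,T\}$.
\end{proof}

Both main bounds use the same idea. When all actions are equal, an agent's regret
is its switching cost, so there is an interval in which it rarely switches. The
adversary hides a better action in that interval.

\begin{thm}\label{thm:lowerShort}
For every $v\in V$ there is an agent $u$ with $\dist(u,v)\le\rho(v)/2$ and
\[
\bar R_T(u)\ge\frac1{28}\min\{T,\rho(v)\}\ge\frac1{42}\min\{T,\rho(u)\}.
\]
\end{thm}

\begin{proof}
Write $\rho=\rho(v)$. The second inequality follows from $\rho(u)\le3\rho/2$. If
$\rho\le4\sqrt{\lambda T}$, take $u=v$ and use Lemma~\ref{lem:full}. Otherwise, let
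$U=\cN_{\rho/2}(v)$. By the minimality of $\rho$ we have
$M_{\rho/2}(v)<4\lambda KT/\rho^2<K/4$, and so
\[
|U|<\frac{4\lambda KT}{\rho^2}<\frac K4.
\]
We may assume that $\bar R_T(u)\le\rho/16$ for all $u\in U$.

Let $h=\min\{T,\lfloor\rho/2\rfloor\}\ge\min\{T,\rho/4\}$, and run the algorithm
with all losses equal to $1$. Each agent of $U$ makes at most $\rho/(16\lambda)$
switches in expectation. There are at least $T/(2h)$ disjoint intervals of $h$
steps. In one of them, $W$, the expected number of switches of all agents of $U$
together is at most
\[
|U|\cdot\frac\rho{16\lambda}\cdot\frac{2h}T\le\frac K4.
\]
These agents thus play at most $|U|+K/4\le K/2$ distinct actions in $W$, in
expectation. So there is an action $i$ such that, with probability at least $1/2$,
none of them plays $i$ in $W$.

Now change the loss of $i$ to $0$ on $W$, and run the algorithm again with the
same random bits. A difference between the runs can arise only where an agent
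plays $i$ during $W$, and can spread only through messages. More precisely, by
induction on $t$, if the information of an agent $u$ at the start of step $t$
differs between the runs, then in the first run some agent $u'$ played $i$ at a
step $t'\in W$ with $t'+\dist(u',u)\le t$. For $u=v$ and $t\in W$, this forces
$u'\in U$. Hence, with probability at least $1/2$, agent $v$ never plays $i$ during
$W$ in the second run either. We conclude that
$\bar R_T(v)\ge h/2\ge\min\{T,\rho\}/8$.
\end{proof}

\begin{thm}\label{thm:lowerLong}
Every agent has
\[
\bar R_T(v)\ge\frac{\min\left\{d(v),\ (\lambda K\,d(v)\,T)^{1/3}\right\}}{192\,(1+\log_2d(v))}.
\]
\end{thm}

\begin{proof}
Write $R=\bar R_T(v)$ and $n=d(v)$. Take $H$ as in Lemma~\ref{lem:walk} and
$\sigma^2=1/(72H)$. Use independent copies of the losses $P_0$ on
$\lfloor T/n\rfloor$ disjoint intervals of $n$ steps, with zero losses elsewhere.
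All actions are equal, so $v$ makes at most $R/\lambda$ switches in expectation.
Thus in one of the intervals, $W$, one plus its expected number of switches is at
most
\[
\bar S=1+\frac{2Rn}{\lambda T}.
\]
Let $\epsilon=\frac1{24H}\min\{1,\sqrt{K/\bar S}\}$. Draw $i$ uniformly from $A$, and
use $P_i$ instead of $P_0$ on $W$ only.

No message sent during $W$ reaches $v$ before $W$ ends. So, given all random bits
of the agents and the losses before $W$, agent $v$ is a deterministic bandit
player on $W$. By Lemma~\ref{lem:walk} and Jensen's inequality, for every
$t\in W$,
\[
\Pr[I_t(v)=i]\le\frac1K+6\epsilon H\sqrt{\bar S/K}\le\frac34.
\]
By Chebyshev's inequality, $\Pr[|Z_t|>1/3]\le1/8$. When $|Z_t|\le1/3$ there is no
clipping, and $i$ is better than the other actions by $\epsilon$. At no step is $i$
worse than another action. Therefore,
\[
R\ge\frac{\epsilon n}8=\frac n{192H}\min\left\{1,\sqrt{K/\bar S}\right\}.
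\]
If $\bar S\le K$, we get $R\ge n/(192H)$. Otherwise $\bar S>2$, so
$\bar S\le4Rn/(\lambda T)$ and $R^{3/2}\ge\sqrt{\lambda KnT}/(384H)$. This implies
$R\ge(\lambda KnT)^{1/3}/(192H)$.
\end{proof}

An agent that never switches has regret at most $T$. Combining this with
Theorems~\ref{thm:short}, \ref{thm:long}, \ref{thm:lowerShort}
and~\ref{thm:lowerLong} gives the minimax rate of every network.

\begin{cor}\label{cor:minimax}
Let $R_T^*$ be the infimum of $\max_{v\in V}\bar R_T(v)$ over all algorithms in the
informed setting, and let
\[
\Upsilon=\begin{cases}
\min\{T,\max_{v\in V}\rho(v)\}&\text{if }d\le\sqrt{\lambda KT},\\
(\lambda KdT)^{1/3}&\text{otherwise}.
\end{cases}
\]
Then $R_T^*=O(\Upsilon\ln K)$. In the first case $R_T^*\ge\Upsilon/28$, and in the
second case $R_T^*\ge\Upsilon/(192(1+\log_2d))$.
\end{cor}

\section{Conclusions}\label{sec:conclusions}

We determined the minimax individual regret of cooperative nonstochastic bandits
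with switching costs, up to logarithmic factors, on every network with arbitrary
edge delays (Corollary~\ref{cor:minimax}). With short delays the regret of an
agent is governed by its radius, and with long delays the minimax regret is
$\widetilde\Theta((\lambda KdT)^{1/3})$. One team policy
(Algorithms~\ref{alg:member} and~\ref{alg:center}) attains both rates, with one
exchange of messages per epoch.

Besides the logarithmic gaps, one case remains open. With long delays, our bound
is tight for the most isolated agents, and so for all agents when the edge delays
are equal. When the delays are very unequal, we do not know whether every
isolated agent $v$ can obtain $\widetilde O((\lambda K\,d(v)\,T)^{1/3})$ while its
better connected neighbors keep their own optimal rates.

\appendix

\section{Proofs of the preliminary lemmas}

\subsubsection*{Proof of Lemma~\ref{lem:mix}}

Let $\pi^*(i)\propto p(i)e^{-\theta L(i)}$. For every distribution $\pi$,
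\[
\ip\pi L+\KL(\pi\|p)/\theta=\Phi_\theta(p,L)+\KL(\pi\|\pi^*)/\theta,
\]
which gives property 1. For property 2, split the relative entropy in this
variational formula into two halves, and minimize the two parts separately. For
property 3, the sum telescopes to $\Phi_\theta(p_1,\sum_kL_k)$, and we apply
property 1 with $\pi$ concentrated on $i$.\qed

\subsubsection*{Proof of Lemma~\ref{lem:walk}}

We follow \citet{dekel}. Let $t^-$ be obtained from $t$ by clearing its lowest
nonzero binary digit. Put $Z_0=0$ and $Z_t=Z_{t^-}+\zeta_t$, where the $\zeta_t$
are independent centered Gaussians of variance $\sigma^2$. Each $Z_t$ is a sum of
at most $H$ of them. The intervals $(t^-,t]$ have at most $H$ different lengths,
and those of equal length are disjoint. So each step lies in at most $H$ of these
intervals.

Revealing the unclipped losses can only increase the total variation distances.
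Add a step $0$ with a dummy action $I_0\notin A$ and observation $1/2$. Given the
past, the observation at step $t$ minus the one at step $t^-$ is Gaussian with
variance $\sigma^2$. Its means under $P_0$ and $P_i$ differ by $\epsilon$ if exactly
one of $I_t,I_{t^-}$ equals $i$, and coincide otherwise. Moreover,
$I_t\ne I_{t^-}$ for at most $HS$ steps $t$, since this requires a change of
action in $(t^-,t]$. By the chain rule,
\[
\sum_{i\in A}\KL(P_0\|P_i)\le\frac{\epsilon^2}{2\sigma^2}\cdot2H\,\E_{P_0}[S].
\]
The lemma follows from Pinsker's inequality and the concavity of the square
root.\qed

\end{document}
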